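# Tight Guarantees for Online Stochastic Knapsack When Queries Consume Several Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Ma and Zhang showed that the tight LP-relative guarantee for online stochastic knapsack is $1/(3+e^{-2})$. Their constant extends to any number of knapsacks, provided that each query is placed in only one. We ask what replaces it when a query consumes several knapsacks at once.

If each query consumes at most $L$ out of arbitrarily many resources, we show that the tight guarantee is $(1-o(1))2^{-L}$. The upper bound of $2^{-L}$ holds for every $L$, even against the prophet and even for i.i.d. queries. By contrast, guarantees of order $1/L$ are known offline, and are known online for unit sizes or sizes at most $1/2$.

If there are $m$ resources in total, we show that the tight LP-relative guarantee is exactly $1/(m+2+e^{-2})$ for every $m$. It is attained by an "any-fit" procedure, which we analyze through an invariant for pairs of complementary boxes of capacity utilizations.

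## 1. Introduction

A single request often draws on several capacities. A shipment needs room on every leg of its route, and a virtual machine needs processors, memory and bandwidth together. In the online assignment model of Jiang et al. (2022), a served query is charged to one resource, so the problem decomposes into separate knapsacks. We study two formulations in which this decomposition is unavailable.

**Sparse online packing.** There are arbitrarily many resources. Each arriving query reveals a reward and requests arbitrary fractions of at most $L$ resources. It must be served in full or rejected. This is network revenue management with knapsack sizes.

**Multidimensional online knapsack.** There are $m$ resources, and a query may request arbitrary fractions of all of them.

### 1.1. Scope of this Paper

Queries are drawn independently from known, finitely supported distributions, and they arrive in a fixed order. We compare the expected reward of an online policy with that of a prophet who sees all realizations, and with the larger value of the standard LP relaxation. A *guarantee* is a lower bound on such a ratio over all instances. It is *tight* if no policy has a larger one.

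### 1.2. Contribution of this Paper

Table 1 summarizes the results. Its "existing" entries follow directly from published results, as explained in Sections 2.3 and 2.4.

*Table 1. Guarantees when queries consume several resources.*

| Setting | Existing guarantee | Our guarantee | Our upper bound |
|---|---|---|---|
| $L$ resources per query | $\Omega(2^{-L}/L)$ | $(1-o(1))2^{-L}$ | $2^{-L}$ (prophet and LP) |
| $m$ resources in total | $\frac{1}{(3+e^{-2})m}$ | $\frac1{m+2+e^{-2}}$ | $\frac1{m+2+e^{-2}}$ (LP), $\frac1{m+1}$ (prophet) |

**Sparse online packing.** The guarantee $1/(L+1)$ is known for unit consumption (Ma et al. 2020), and more generally when each query participates in $L$ matroid constraints (MacRury et al. 2026). Dütting et al. (2020) obtain $1/(8L)$ for knapsack constraints when all sizes are at most $1/2$. Offline, no restriction on sizes is needed to obtain $\Omega(1/L)$ (Bansal et al. 2010).

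We show that removing the size restriction online costs an exponential factor, and we determine that factor up to $1+o(1)$ (Theorems 1 and 2). The asymptotic answer is the same for both benchmarks, and for both i.i.d. and adversarially ordered queries. The earlier impossibility results we know of are only polynomial in $L$.

**Multidimensional online knapsack.** We determine the tight LP-relative guarantee in every dimension (Theorems 3 and 4). Each additional resource adds exactly one to its denominator. For comparison, rounding a basic LP solution in the deterministic offline problem gives $1/(m+1)$ (Caprara et al. 2000).

### 1.3. Roadmap

Section 2 gives the model and the main ideas. Section 3 treats sparse packing and Section 4 treats the multidimensional knapsack. Section 5 contains two extensions, and Section 6 concludes. The proofs for Sections 3 and 4 are in the appendices.

## 2. Problem Formulations, New Techniques for OCRS

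### 2.1. Problem Formulation

There are $m$ resources of capacity 1. Query $t=1,\dots,T$ reveals a reward $\tilde r_t\ge0$ and a size $\tilde{\mathbf d}_t\in[0,1]^m$, and is then irrevocably served or rejected. The served sizes must sum to at most $\mathbf 1$. Vector inequalities are coordinatewise. An instance is *$L$-sparse* if every possible size has at most $L$ nonzero entries.

Let $\mathrm{OFF}$ be the prophet's expected reward. It is at most

$$
\mathrm{UP}=\max\Big\{\sum_t\mathbb E[\tilde r_t\,x_t(\tilde r_t,\tilde{\mathbf d}_t)]\ :\ \sum_t\mathbb E[\tilde{\mathbf d}_t\,x_t(\tilde r_t,\tilde{\mathbf d}_t)]\le\mathbf 1,\ \ 0\le x_t(\cdot)\le1\Big\}.
$$

### 2.2. Reduction to an OCRS Problem

Our policies are online contention resolution schemes (OCRS).

**Definition 1 (Vector knapsack OCRS).** Each query $t$ is independently *active with size* $\mathbf d\in[0,1]^m\setminus\{\mathbf 0\}$ with probability $p_t(\mathbf d)$, and is inactive with the remaining probability. These probabilities satisfy

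$$\sum_t\sum_{\mathbf d}p_t(\mathbf d)\,\mathbf d\le\mathbf 1.\tag{1}$$

A feasible online policy has guarantee $\gamma$ if, for all $t$ and $\mathbf d$, it serves query $t$ with probability at least $\gamma$ given that $t$ is active with size $\mathbf d$.

The reduction is the standard one. Take an optimal LP solution $x^*$ and declare query $t$ active with probability $x_t^*(\tilde r_t,\tilde{\mathbf d}_t)$. Queries of size $\mathbf 0$ are simply served. Then (1) holds. Since the OCRS does not observe rewards, a guarantee of $\gamma$ yields expected reward at least $\gamma\cdot\mathrm{UP}$. In particular, upper bounds for the reward problem also apply to the OCRS problem.

### 2.3. New Techniques for Sparse Packing

Call a nonzero entry of a size vector *large* if it exceeds $1/2$, and *small* otherwise. One tiny entry makes a resource useless to an entry equal to 1, so a policy must in effect label each resource as large or small. A query with $L$ entries matches a uniformly random labeling with probability $2^{-L}$.

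For the upper bound, we construct an instance in which no labeling does appreciably better, even if it is chosen adaptively. For the lower bound, we must control congestion among queries that match the labeling. A query suffers such congestion only if many other queries share its large resources. In that case we exploit the overlap by copying labels from a random sample of queries.

**Comparison to Feldman et al. (2021).** Their greedy knapsack OCRS randomly commits to large or small items, and their schemes can be intersected. Applying one scheme per resource, after scaling the probabilities by $\Theta(1/L)$, gives $\Omega(2^{-L}/L)$ for deterministic sizes. The idea of random labels is therefore theirs. We show that the factor $2^{-L}$ is necessary for every policy and that the factor $1/L$ can be removed.

### 2.4. New Techniques for the Multidimensional Setting

The Best-fit Magician of Jiang et al. (2022) serves a query on the fullest sample paths where it fits. Utilization vectors are not totally ordered, so we retain just one feature of this rule: empty sample paths are used last. We prove an invariant that relates the probabilities of the boxes below $\mathbf b$ and below $\mathbf 1-\mathbf b$. We then choose $\mathbf b$, one coordinate at a time, so that these two boxes miss similar and controlled amounts of probability.

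**Comparison to Jiang et al. (2022).** One can replace each size by its largest entry, keep each query with probability $1/m$, and apply their result. This gives $1/((3+e^{-2})m)$. Our invariant reduces to theirs when $m=1$, where the two boxes are nested intervals. In higher dimensions they need not be nested, and this freedom gives the coefficient 1 on $m$. Our tight instance adds $m-1$ queries to a version of theirs.

### 2.5. Further Related Work

**Online packing.** In random order, Kesselheim et al. (2014) give guarantees polynomial in $1/L$ when sizes are at most $1/2$. Naori and Raz (2019) allow arbitrary sizes and show that the optimal order in terms of $m$ is $1/m$. Theorem 2 shows that a polynomial dependence on $L$ is impossible for arbitrary sizes. Ma et al. (2024) study OCRS for unit consumption. Chan et al. (2017) study adversarial inputs with free disposal when sizes are bounded away from 1.

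**Tools from elsewhere.** Lemma 4 is a known argument from selective prediction (Drucker 2013; Qiao and Valiant 2019). Lemma 6 is related to the counting of pairwise conflicting vectors by Garey and Graham (1975) and Garey et al. (1976). Proposition 1 adapts the incompatible-groups construction of Babaioff et al. (2007), which Naori and Raz (2019) also use for vector knapsacks. We prove everything that we use.

## 3. Results for Sparse Packing

### 3.1. Algorithm and Interpretation

An *element* is a pair $u=(t,\mathbf d)$ with $p_u:=p_t(\mathbf d)>0$. It is active if query $t$ is active with size $\mathbf d$. Write $d_{uj}$ for its entries, and let $A_u$ and $B_u$ be the sets of resources on which they are large and small, respectively. We say that $u$ *matches* a set $R$ of resources if $A_u\subseteq R$ and $B_u\cap R=\emptyset$.

A *reservation policy* draws, before any arrival, a random set $R$ and a random set $\mathcal E$ of elements that match $R$. It then serves every active element of $\mathcal E$ that fits. The policy is *thinned* if each matching element is put in $\mathcal E$ independently with probability $1/(4L)$.

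**Lemma 1.** *In an $L$-sparse instance, let $\omega_{uv}=2p_v\sum_{j\in A_u\cup B_u}d_{vj}$. Then $\omega_{uv}\le2Lp_v$ and $\sum_v\omega_{uv}\le2L$. Given that $u$ is active, a reservation policy serves it with probability at least*

$$\Pr(u\in\mathcal E)-\sum_{v\ne u}\omega_{uv}\Pr(u,v\in\mathcal E).\tag{2}$$

*For a thinned policy, this is at least $\Pr(u\text{ matches }R)/(8L)$.*

Set $\eta=2^{-L/16}$ and $\kappa=128L^2\eta$. Call $v$ a *neighbor* of $u$ if $|A_v\cap A_u|\ge L/8$ and $A_v\cap B_u=\emptyset$. We divide the elements into three classes:

- $u$ is *light* if $|A_u|<L/4$;
- $u$ is *crowded* if it is not light and the probabilities $p_v$ of its neighbors sum to at least $\eta$;
- $u$ is *isolated* otherwise.

**Algorithm 1 (Mixed reservation policy, for $\kappa<1/3$).** Run one of the following.

1. With probability $1-2\kappa$: draw $R$ uniformly among all sets of resources, and let $\mathcal E$ consist of all isolated elements that match $R$.
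2. With probability $\kappa$: put each resource in $R$ independently with probability $1/4$, and use the thinned policy.
3. With probability $\kappa$: put each element $v$ in a set $G$ independently with probability $p_v/(4L)$. Draw an independent uniform set $R_0$, let $R=R_0\cup\bigcup_{v\in G}A_v$, and use the thinned policy.

Isolated elements need no thinning. The other two classes match with probability exponentially larger than $2^{-L}$ under rules 2 and 3, so those rules can be used rarely.

**Theorem 1.** *For $L$-sparse instances, there is a polynomial-time OCRS with guarantee*

$$2^{-L}\cdot\max\Big\{\frac1{8L},\ 1-384L^22^{-L/16}\Big\}.$$

The proof, in Appendix A.2, makes no use of the arrival order. The guarantee therefore holds even if the order is chosen with knowledge of all realizations and random draws.

### 3.2. A Worst-case Instance

For use in Section 5.2, we also allow sizes to be bounded away from 1.

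**Theorem 2.** *Let $L\ge1$, $\delta\in[0,1/2)$ and $\varepsilon>0$. There is an $L$-sparse instance, with all entries at most $1-\delta$, on which every online policy earns at most*

$$(2^{-L}+L\delta+\varepsilon)\cdot\mathrm{OFF}.$$

*The instance can be chosen to have i.i.d. queries. Alternatively, it can be chosen to have deterministic sizes.*

With $\delta=0$, Theorems 1 and 2 show that the tight guarantee is $(1-o(1))2^{-L}$ against either benchmark.

**Resources.** Fix integers $D\ge1$, $H=2^D$ and $M\ge\max\{H,2L\}$. The resources form layers $V_1,\dots,V_H$, where $|V_h|=n_h=M^{4(H-h)}$. For a set $J$ of layers, let $V_J=\bigcup_{h\in J}V_h$. Let $\pi_J$ be the distribution that picks a uniform $h\in J$ and then a uniform resource of $V_h$.

Repeatedly halve $\{1,\dots,H\}$, and let $\mathcal I$ be the resulting intervals of length at least 2, including the whole set. Each $I\in\mathcal I$ has a left half $I^-$, a right half $I^+$, and a cut $c(I)=\max I^-$. Different intervals have different cuts. Define

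$$w_I=\frac{|I|}{DH},\qquad \Lambda_I=\frac{n_{c(I)}}M=M^3n_{c(I)+1}.$$

The weights $w_I$ sum to 1.

**Types.** A type is a tuple $u=(I,j_1,\dots,j_L)$ with $I\in\mathcal I$ and $j_1,\dots,j_L\in V_I$, repetitions allowed. Its expected number of arrivals and its reward are

$$\lambda_u=\Lambda_I\prod_{i=1}^L\pi_I(j_i),\qquad r_u=\frac{w_I}{\Lambda_I}.$$

Let $A_u=\{j_1,\dots,j_L\}\cap V_{I^-}$ and $B_u=\{j_1,\dots,j_L\}\cap V_{I^+}$. With $W_j=\sum_{v:\,j\in B_v}\lambda_vr_v$, the nonzero entries of type $u$ are

$$d_{uj}=1-\delta\quad(j\in A_u),\qquad d_{uj}=\frac{r_u}{2W_j}\quad(j\in B_u).$$

**Arrivals.** The queries are independent and form $M$ consecutive *windows*. In each window, the expected number of queries of type $u$ is $\lambda_u/M$. Nothing else about the arrivals is used, so either of the following will do.

- *I.i.d. queries.* Take $T=\sum_I\Lambda_I$ queries in equal windows, each having type $u$ with probability $\lambda_u/T$.
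- *Deterministic sizes.* In each window, take $\Lambda_I/M$ queries with the size of $u=(I,j_1,\dots,j_L)$. Each has type $u$ with probability $\prod_i\pi_I(j_i)$. Otherwise it has reward 0 and is ignored.

On each resource, large entries are rare and small entries are plentiful. The prophet can therefore serve almost everything.

**Lemma 2.** $\mathrm{OFF}\ge1-(L^2+4L)/M$.

**Lemma 3.** *Every online policy earns at most $2^{-L}+L\delta+D^{-1/2}+4/M$ in expectation.*

Theorem 2 follows by taking $D$ large and then $M$ large. To see why Lemma 3 holds, note that serving the types of $I$ requires keeping $V_{I^-}$ nearly free of small entries while using $V_{I^+}$ for them. The next lemma says that a policy cannot arrange this at most scales.

**Lemma 4.** *Every set $Z$ of resources satisfies $\sum_{I\in\mathcal I}w_I\,|\pi_{I^+}(Z)-\pi_{I^-}(Z)|\le D^{-1/2}$.*

These three lemmas are proved in Appendices A.3–A.5.

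## 4. Results for the Multidimensional Setting

### 4.1. Algorithm and Interpretation

Let $\mathbf X_t$ be the utilization vector after query $t$, with $\mathbf X_0=\mathbf 0$. Define

$$f_t(\mathbf d)=\Pr(\mathbf 0\ne\mathbf X_{t-1}\le\mathbf 1-\mathbf d),\qquad z_t=\Pr(\mathbf X_{t-1}=\mathbf 0).$$

We consider policies given by numbers $\alpha_t(\mathbf d),\beta_t(\mathbf d)\in[0,1]$. A query of size $\mathbf d$ is served with probability $\alpha_t(\mathbf d)$ if the knapsack is nonempty and the query fits. It is served with probability $\beta_t(\mathbf d)$ if the knapsack is empty.

**Definition 2.** Such a policy is *$\gamma$-any-fit* if, for all $t$ and $\mathbf d$,

$$\alpha_t(\mathbf d)f_t(\mathbf d)+\beta_t(\mathbf d)z_t\le\gamma,\qquad\text{and}\qquad\beta_t(\mathbf d)>0\ \Rightarrow\ \alpha_t(\mathbf d)=1.$$

**Algorithm 2 (Any-fit Magician).** Let $\gamma=1/(m+2+e^{-2})$. For $t=1,\dots,T$, set

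$$\alpha_t(\mathbf d)=\frac{\gamma}{\max\{\gamma,f_t(\mathbf d)\}},\qquad\beta_t(\mathbf d)=\frac{\max\{0,\gamma-f_t(\mathbf d)\}}{z_t}.$$

As long as $z_t\ge\gamma$, these are probabilities and the policy is $\gamma$-any-fit. Each active query is then served with probability exactly $\gamma$.

### 4.2. Proof of Guarantee and Tightness

For $\mathbf b\in[0,1]^m$, let $C(\mathbf b)=\{\mathbf s\in[0,1]^m:\mathbf 0\ne\mathbf s\le\mathbf b\}$. Any vector in $C(\mathbf b)$ fits together with any vector in $C(\mathbf 1-\mathbf b)$. This prevents an any-fit policy from accumulating much probability in both boxes.

**Lemma 5.** *Fix a $\gamma$-any-fit policy and $\mathbf b\in[0,1]^m$. Let $x_t=\Pr(\mathbf X_t\in C(\mathbf b))/\gamma$ and $y_t=\Pr(\mathbf X_t\in C(\mathbf 1-\mathbf b))/\gamma$. For every $t$, the pair $(x_t,y_t)$ lies in*

$$\mathcal R=\{(x,y)\in\mathbb R_{\ge0}^2:\ \min\{x,y\}\le e^{-|x-y|}\}.$$

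*Moreover, $\mathcal R$ is downward closed in $\mathbb R^2_{\ge0}$.*

**Lemma 6.** *Let $\mu$ be a measure of finite total mass $N$ on $[0,1]^m\setminus\{\mathbf 0\}$, with $\int s_j\,d\mu\le1$ for all $j$. There exist $\mathbf b\in[0,1]^m$ and $\Delta\in[0,1]$ such that*

$$\mu(C(\mathbf b))\ge N-m-\Delta,\qquad\mu(C(\mathbf 1-\mathbf b))\ge N-m+\Delta.$$

Together, these lemmas give $\Pr(\mathbf X_t\ne\mathbf 0)\le(m+1+e^{-2})\gamma$, which is what Algorithm 2 needs.

**Theorem 3.** *Algorithm 2 is well defined and has guarantee $1/(m+2+e^{-2})$.*

**Theorem 4.** *With $m$ resources, no online policy has a guarantee above $1/(m+2+e^{-2})$ relative to $\mathrm{UP}$, even for deterministic sizes.*

For large $m$, Algorithm 2 is also asymptotically optimal against the prophet.

**Proposition 1.** *With $m$ resources, no online policy has a guarantee above $1/(m+1)$ relative to $\mathrm{OFF}$.*

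The proofs are in Appendix B.

## 5. Extensions

### 5.1. A Polynomial-time Implementation Scheme

The distribution of $\mathbf X_t$ may have exponential support, but Algorithm 2 needs only the numbers $f_t(\mathbf d)$ and $z_t$. Fix $\varepsilon>0$. Before period $t$, estimate these numbers by simulating the policy constructed so far. By Hoeffding's inequality, a number of simulations polynomial in the input size and $1/\varepsilon$ gives estimates with

$$f_t(\mathbf d)\le\hat f_t(\mathbf d)\le f_t(\mathbf d)+\varepsilon,\qquad z_t\le\hat z_t\le z_t+\varepsilon$$

for all $t$ and $\mathbf d$, with probability at least $1-\varepsilon$. Use the estimates in Algorithm 2, truncating $\beta_t(\mathbf d)$ at 1.

Condition on simulation outcomes for which these bounds hold. If the policy is $\gamma$-any-fit before period $t$, then inequality (8) of Appendix B.3 gives $\hat z_t\ge z_t\ge\gamma$. Hence $\alpha\hat f+\beta\hat z=\gamma$, and so $\alpha f+\beta z\in[\gamma-2\varepsilon,\gamma]$. The policy therefore remains $\gamma$-any-fit. By induction, the overall guarantee is at least $\gamma-3\varepsilon$. The running time is polynomial even when $m$ is part of the input.

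### 5.2. Sizes Bounded Away from Capacity

Suppose that an $L$-sparse instance has all entries at most $1-\delta$, where $0<\delta<1/2$. Keep each active query with probability $\delta/(2L)$, and serve it if it fits. A kept query can fail only if the other kept queries use more than $\delta$ of one of its resources. By Markov's inequality and a union bound, this has probability at most $1/2$. This standard argument gives the guarantee $\delta/(4L)$.

Combined with Theorems 1 and 2, it places the tight guarantee, for either benchmark, between

$$\frac{\max\{\delta,2^{-L}\}}{8L}\qquad\text{and}\qquad(L+1)\max\{\delta,2^{-L}\}.$$

Up to factors polynomial in $L$, the guarantee is thus proportional to the slack $\delta$ until it reaches $2^{-L}$.

## 6. Concluding Remarks

Charging queries to several knapsacks causes a loss that is linear in the total number of resources but exponential in the number of resources per query. Three questions remain. First, the sparse result is sharp only as $L\to\infty$, and the second term in Theorem 1 helps only when $L$ is in the hundreds. Exact values for small $L\ge2$ are open. Second, the instance of Theorem 2 has triply exponential size in $L$, and we do not know the best joint dependence on $L$ and $m$. Third, the tight guarantee against the prophet with $m$ resources is located only between $1/(m+2+e^{-2})$ and $1/(m+1)$.

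## Appendix A. Proofs in Section 3

### A.1. Proof of Lemma 1

The bounds on $\omega_{uv}$ follow from $|A_u\cup B_u|\le L$, from $d_{vj}\le1$, and from (1).

Suppose that $u\in\mathcal E$ is active but does not fit on resource $j$. Then the other active elements of $\mathcal E$ have total size above $1/2$ on $j$. For $j\in B_u$, this holds because $d_{uj}\le1/2$. For $j\in A_u$, some other active element of $\mathcal E$ uses $j$, and its entry is large because $j\in R$.

The indicator of this failure is therefore at most

$$2\sum_{v\ne u}\mathbb 1\{u,v\in\mathcal E,\ v\text{ active}\}\sum_{j\in A_u\cup B_u}d_{vj}.$$

Given that $u$ is active, each $v\ne u$ is active with probability $p_v$ or 0, independently of $\mathcal E$. Taking expectations gives (2).

For a thinned policy, let $q=\Pr(u\text{ matches }R)$. Then (2) is at least $q/(4L)-2Lq/(4L)^2=q/(8L)$. ∎

### A.2. Proof of Theorem 1

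By Lemma 1, the thinned policy with uniform $R$ has guarantee $2^{-L}/(8L)$. It remains to show that Algorithm 1 has guarantee $(1-3\kappa)2^{-L}$ when $\kappa<1/3$.

*Isolated $u$.* Consider rule 1, under which $\Pr(u\in\mathcal E)\ge2^{-L}$. Let $v$ be an isolated element that is not a neighbor of $u$. If $A_v\cap B_u\ne\emptyset$, then $u$ and $v$ never both match. Otherwise $|A_v\cap A_u|<L/8$, so more than $L/8$ resources of $A_v$ lie outside $A_u\cup B_u$. In both cases,

$$\Pr(v\in\mathcal E\mid u\in\mathcal E)\le2^{-L/8}\le\eta.$$

The weights $\omega_{uv}$ of the neighbors of $u$ sum to at most $2L\eta$. Hence (2) is at least $(1-4L\eta)2^{-L}\ge(1-\kappa)2^{-L}$. Multiplying by $1-2\kappa$ gives the claim.

*Light $u$.* Under rule 2, $u$ matches with probability at least

$$(3/4)^L3^{-|A_u|}\ge2^{-L}(3^{3/4}/2)^L\ge2^{-L}/\eta,$$

since $3^{3/4}/2>2^{1/16}$. By Lemma 1, $u$ is served with probability at least $\kappa2^{-L}/(8L\eta)\ge2^{-L}$.

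*Crowded $u$.* Under rule 3, the set $G$ contains a neighbor of $u$ with probability at least $1-e^{-\eta/(4L)}\ge\eta/(8L)$.

By (1), the elements that are large on a given resource have probabilities summing to at most 2. So with probability at least $1-2L/(4L)=1/2$, no $v\in G$ has $A_v\cap B_u\ne\emptyset$. These two events concern disjoint sets of elements and are independent.

When both occur, $\bigcup_{v\in G}A_v$ contains at least $L/8$ resources of $A_u$ and none of $B_u$. Then $u$ matches with probability at least $2^{-L+L/8}=2^{-L}/\eta^2$ over the choice of $R_0$. In total, $u$ matches with probability at least $2^{-L}/(16L\eta)$. By Lemma 1, it is served with probability at least $\kappa2^{-L}/(128L^2\eta)=2^{-L}$. ∎

### A.3. Proof of Lemma 2

We first record three properties of the instance. Since $\sum_Iw_I=1$ and $\pi_I(V_{I^+})=1/2$,

$$\sum_u\lambda_ur_u=1,\qquad\sum_jW_j=\sum_u\lambda_ur_u|B_u|\le\frac L2.\tag{3}$$

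Next, let $j\in V_h$. If $h\in I^-$, then $c(I)\ge h$ and $\pi_I(j)\le1/(2n_h)$. The cuts are distinct and $\sum_{c\ge h}n_c\le2n_h$, so

$$\sum_{u:\,j\in A_u}\lambda_u\le\sum_{c\ge h}\frac{n_c}{M}\cdot\frac L{2n_h}\le\frac LM.\tag{4}$$

Finally, suppose that $j\in B_u$ and $u$ has interval $I$. The types of $I$ with $j_1=j$ show that $W_j\ge r_u\Lambda_I\pi_I(j)\ge r_uM^3/H\ge r_uM$. Together with the definition of $W_j$, this gives

$$d_{uj}\le\frac1{2M}\le\frac14,\qquad\sum_{v:\,j\in B_v}\lambda_vd_{vj}=\frac12.\tag{5}$$

In particular, all entries are at most $1-\delta$.

The prophet keeps a query of type $u$ unless one of the following occurs:

- (a) another query has a large entry on a resource in $A_u\cup B_u$;
- (b) on some $j\in B_u$, the small entries of the other queries sum to more than $3/4$.

The kept queries are feasible. A kept query that is large on $j$ is the only kept query using $j$, by (a). If a kept query is small on $j$, then all small entries on $j$ sum to at most $3/4+1/4$.

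Condition on the type of a given query. By (4), event (a) has probability at most $L^2/M$. By (5), each sum in (b) has mean at most $1/2$ and variance at most $1/(4M)$. Chebyshev's inequality bounds the probability of (b) by $4L/M$. The lemma now follows from (3). ∎

### A.4. Proof of Lemma 4

Write $a_J=\pi_J(Z)$. Since $a_I=(a_{I^-}+a_{I^+})/2$,

$$|I|\,(a_{I^+}-a_{I^-})^2=4\big(|I^-|\,a_{I^-}^2+|I^+|\,a_{I^+}^2-|I|\,a_I^2\big).$$

The sum over $I\in\mathcal I$ telescopes. With $\bar a=a_{\{1,\dots,H\}}$, it equals

$$4\Big(\sum_ha_{\{h\}}^2-H\bar a^2\Big)\le4H(\bar a-\bar a^2)\le H.$$

Thus $\sum_Iw_I(a_{I^+}-a_{I^-})^2\le1/D$, and the Cauchy–Schwarz inequality finishes the proof. ∎

### A.5. Proof of Lemma 3

We may fix the policy's internal randomness. Let $Z_k$ be the set of resources on which the small entries served by the end of window $k$ sum to more than $\delta$. Then $\emptyset=Z_0\subseteq Z_1\subseteq\dots\subseteq Z_M$. A query of type $u$ served in window $k$ must have $A_u\cap Z_{k-1}=\emptyset$. Call it *regular* if $B_u\subseteq Z_k$.

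*Step 1: Irregular queries.* Charge each irregular query to a resource $j\in B_u\setminus Z_k$. All queries charged to $j$ are served by the end of the last window $k$ with $j\notin Z_k$. Their entries $r_u/(2W_j)$ therefore sum to at most $\delta$, so their rewards sum to at most $2\delta W_j$. By (3), irregular queries earn at most $L\delta$ in total.

*Step 2: Counting regular queries.* Fix $k$ and $I$, and condition on the first $k-1$ windows. For each fixed $Y\subseteq V_{I^+}$, let

$$K(Y)=(V_{I^-}\setminus Z_{k-1})\cup Y.$$

Let $N(Y)$ count the queries in window $k$ whose type $(I,j_1,\dots,j_L)$ has all $j_i\in K(Y)$. It is a sum of independent Bernoulli variables, with mean

$$\nu(Y)=\frac{\Lambda_I}{M}\,\pi_I(K(Y))^L.$$

Set $\theta=1/M$. Since $e^\theta-1\le\theta+\theta^2$,

$$\mathbb E\exp\big(\theta\,[N(Y)-(1+\theta)\nu(Y)]\big)\le1.$$

There are $2^{|V_{I^+}|}$ choices of $Y$, and $|V_{I^+}|\le2n_{c(I)+1}$. Summing over $Y$ and applying Jensen's inequality gives

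$$\mathbb E\max_Y\,[N(Y)-(1+\theta)\nu(Y)]\le M|V_{I^+}|\ln2\le\frac{2\Lambda_I}{M^2}.$$

This bounds the maximum over $Y$, so it applies to the adaptively determined set $Y=Z_k\cap V_{I^+}$. Write $K_{k,I}$ for the corresponding $K(Y)$. Every regular query of interval $I$ served in window $k$ is counted by this $N(Y)$.

We have $\theta\nu(Y)\le\Lambda_I/M^2$, and each such query earns $w_I/\Lambda_I$. The expected reward from all regular queries is therefore at most

$$\frac1M\sum_{k=1}^M\sum_{I\in\mathcal I}w_I\,\mathbb E\big[\pi_I(K_{k,I})^L\big]+\frac3M.\tag{6}$$

*Step 3: Averaging over scales and windows.* We have $\pi_I(K_{k,I})=(1+x)/2$, where $x=\pi_{I^+}(Z_k)-\pi_{I^-}(Z_{k-1})\in[-1,1]$. By monotonicity for $x\le0$ and convexity for $x\ge0$,

$$\Big(\frac{1+x}2\Big)^L\le2^{-L}+\max\{x,0\}.$$

It follows that

$$\pi_I(K_{k,I})^L\le2^{-L}+\big|\pi_{I^+}(Z_{k-1})-\pi_{I^-}(Z_{k-1})\big|+\pi_{I^+}(Z_k\setminus Z_{k-1}).$$

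Substitute this into (6). By Lemma 4, the middle term contributes at most $D^{-1/2}$. The sets $Z_k\setminus Z_{k-1}$ are disjoint, so the last term contributes at most $1/M$. Adding the bound from Step 1 proves the lemma. ∎

## Appendix B. Proofs in Section 4

### B.1. Proof of Lemma 5

Let $g(y)=y-\ln y$ on $(0,1]$, with $g(0)=\infty$. This function is decreasing and at least 1. For $x\ge y\ge0$, the pair $(x,y)$ lies in $\mathcal R$ exactly when

$$y\le1\quad\text{and}\quad x\le g(y).\tag{7}$$

A pair with $0\le x<y$ that satisfies (7) also lies in $\mathcal R$, because $y\le1\le g(x)$. So $\mathcal R$ is the union of the region (7) and its mirror image. Both are downward closed.

We induct on $t$, starting from $(x_0,y_0)=(0,0)$. Write $(x,y)=(x_{t-1},y_{t-1})$. Exchanging $\mathbf b$ and $\mathbf 1-\mathbf b$ if necessary, assume $x\ge y$, so that (7) holds. Put

$$s=\max\{0,1-x\},\qquad(\bar x,\bar y)=(x+s,\ y+s).$$

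This pair also satisfies (7), since either $s=0$, or $\bar x=1$ and $\bar y\le1$.

Condition on the realization of query $t$, which is independent of $\mathbf X_{t-1}$. Let $(x',y')$ be the conditional probabilities of the two boxes at time $t$, divided by $\gamma$. Utilization never decreases. A sample path can therefore enter a box only from $\mathbf 0$, and only if the realized size $\mathbf d$ lies in that box. Let $\rho=\beta_t(\mathbf d)z_t/\gamma$ be the normalized probability of leaving $\mathbf 0$.

*Case 1: the query is inactive, or $\rho=0$, or $\mathbf d$ lies in neither box.* Then $(x',y')\le(x,y)\le(\bar x,\bar y)$.

In the remaining cases $\rho>0$. Definition 2 then gives $\alpha_t(\mathbf d)=1$ and $\rho\le1-f_t(\mathbf d)/\gamma$.

*Case 2: $\mathbf d\in C(\mathbf 1-\mathbf b)$.* The query fits on every path in $C(\mathbf b)$, so $\rho\le1-x$. Hence $(x',y')\le(x+\rho,y+\rho)\le(\bar x,\bar y)$.

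*Case 3: $\mathbf d\in C(\mathbf b)\setminus C(\mathbf 1-\mathbf b)$.* The query fits on every path in $C(\mathbf 1-\mathbf b)$, so $\rho\le1-y$. It is served on all of these paths, and they all leave that box. Hence $(x',y')\le(x+1-y,\,0)=(\bar x+1-\bar y,\,0)$.

Let $q$ be the probability of Case 3. Averaging over the cases gives

$$(x_t,y_t)\le\big(\bar x+q(1-\bar y),\ (1-q)\bar y\big).$$

The pair on the right satisfies (7). This is immediate if $(1-q)\bar y=0$. Otherwise,

$$g((1-q)\bar y)=g(\bar y)-q\bar y-\ln(1-q)\ge\bar x+q(1-\bar y).$$

Downward closure completes the induction. ∎

### B.2. Proof of Lemma 6

Let $\tau_j(a)=\mu(\{\mathbf s:s_j>a\})$. Then

$$\int_0^1\big(\tau_j(a)+\tau_j(1-a)\big)\,da=2\int s_j\,d\mu\le2.$$

So some $b_j\in[0,1]$ has $\tau_j(b_j)+\tau_j(1-b_j)\le2$. With $\Delta_j=\tau_j(b_j)-1\in[-1,1]$, we obtain

$$\tau_j(b_j)\le1+\Delta_j,\qquad\tau_j(1-b_j)\le1-\Delta_j.$$

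These two inequalities are preserved if we replace $(b_j,\Delta_j)$ by $(1-b_j,-\Delta_j)$. For $j=1,\dots,m$ in turn, use this freedom to ensure that $\Delta_j\cdot\sum_{i<j}\Delta_i\le0$. All partial sums then stay in $[-1,1]$. Replacing all coordinates once more if necessary, we have $\Delta:=\sum_j\Delta_j\in[0,1]$.

A union bound over the coordinates gives $\mu(C(\mathbf b))\ge N-\sum_j\tau_j(b_j)\ge N-m-\Delta$. In the same way, $\mu(C(\mathbf 1-\mathbf b))\ge N-m+\Delta$. ∎

### B.3. Proof of Theorem 3

We claim that a policy that is $\gamma$-any-fit through period $t$ satisfies

$$\Pr(\mathbf X_t\ne\mathbf 0)\le(m+1+e^{-2})\gamma.\tag{8}$$

Let $\mu$ be the law of $\mathbf X_t$ restricted to nonzero vectors and divided by $\gamma$, and let $N$ be its mass. Each size of each query is served with conditional probability at most $\gamma$. By (1), $\mathbb E[\mathbf X_t]\le\gamma\mathbf 1$, so Lemma 6 applies.

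If $N\le m+1$, there is nothing to prove. Otherwise, Lemmas 5 and 6 and downward closure give $(N-m-\Delta,\ N-m+\Delta)\in\mathcal R$. Therefore

$$N\le m+\Delta+e^{-2\Delta}\le m+1+e^{-2},$$

where the last step uses the convexity of $\Delta+e^{-2\Delta}$ on $[0,1]$. This proves (8).

For $\gamma=1/(m+2+e^{-2})$, inequality (8) says that $z_{t+1}\ge\gamma$. By induction on $t$, Algorithm 2 is well defined and serves each active query with probability $\gamma$. ∎

### B.4. Proof of Theorem 4

Fix an integer $n>m+3$, and let $\varepsilon=1/n$, $p=1-(m+3)\varepsilon$ and $q=(1-p/n)^{2n}$. The queries below arrive in the order listed. Each has the stated reward with the stated probability. Otherwise it has reward 0, and we may assume it is rejected.

| Queries | Size | Probability | Reward |
|---|---|---|---|
| Blockers $j=1,\dots,m-1$ | $1$ on resource $j$, $\varepsilon$ elsewhere | $p$ | $1$ |
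| One tiny query | $\varepsilon$ everywhere | $p$ | $q$ |
| $2n$ medium queries | $\frac12+\varepsilon$ on resource $m$, $\varepsilon$ elsewhere | $p/n$ | $1$ |
| One final query | $1$ everywhere | $\varepsilon$ | $1/\varepsilon$ |

The queries with positive reward put an expected load of at most $p+(m+3)\varepsilon=1$ on each resource. Hence $\mathrm{UP}=(m+1+q)p+1$, which tends to $m+2+e^{-2}$ as $n\to\infty$.

For any online policy, the following events are pairwise disjoint:

- for each blocker, the event that it is served;
- for each medium query, the event that it is served;
- the event that the tiny query is served and all medium queries have reward 0;
- the event that nothing is served before the final query.

In the first two cases, the probability of the event equals the expected reward from that query. The same holds in the third case, because the decision on the tiny query precedes the medium queries. The probability of the last event is at least the expected reward from the final query. The policy therefore earns at most 1. ∎

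### B.5. Proof of Proposition 1

Fix $q\in(0,1)$ and take $n$ groups of $m$ queries. Let $\varepsilon_i=(2m)^{-i}$. Query $j$ of group $i$ has size $1-(m-1)\varepsilon_i$ on resource $j$ and $\varepsilon_i$ elsewhere. Its reward is 1 with probability $q$, and 0 otherwise. A final query has size $\mathbf 1$, and its reward is $1/q$ with probability $q$ and 0 otherwise.

Each group fits exactly. If $i<i'$, every query of group $i$ uses at least $\varepsilon_i>(m-1)\varepsilon_{i'}$ of every resource, so it conflicts with every query of group $i'$. The final query conflicts with all others.

Once a policy serves a query from a group, its conditional expected total reward is at most $1+(m-1)q$. If it serves none, its conditional expected reward is at most 1. The prophet takes the final query when its reward is positive, and otherwise takes a group in which all rewards are 1, if one exists. Thus

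$$\mathrm{OFF}\ge1+(1-q)\,m\,\big(1-(1-q^m)^n\big).$$

Letting $n\to\infty$ and then $q\to0$ gives the bound $1/(m+1)$. ∎
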